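# Are the strongest neurons learnt first? The order of specialisation in extensive-width Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-layer network of width proportional to the input dimension $d$ is learnt optimally from order $d^2$ samples, its neurons are expected to be recovered in decreasing order of readout amplitude. We determine when this is true. We take Gaussian inputs, inner weights and label noise, finitely many readout values, and a non-affine Lipschitz activation. We prove that the overlaps are ordered by amplitude in every such network, at all but countably many sample rates, if and only if the second Hermite coefficient of the activation vanishes. The main step is a scalar variational formula for a class of $\epsilon d$ neurons added to an unspecialised network, exact as $d\to\infty$ and then $\epsilon\to0$. It depends on the sign of their readout and on its distance from the other readouts. For ReLU we give explicit parameters at which a small class of weaker neurons has specialised and the stronger majority has not. For suitable nearly quadratic activations and width ratio below one, the class that specialises first can be arbitrarily weak.

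## 1 Introduction

A student network can predict fairly well long before its hidden units resemble those of its teacher. The onset of that resemblance, called specialisation, is a classical subject for narrow committee machines [9]. Barbier, Camilli, Nguyen, Pastore and Skerk [1, 2] developed an approximate replica theory of it at width $\Theta(d)$ and sample size $\Theta(d^2)$. In their *universal phase* the student learns only the components of the target of degree at most two. With more data, classes of neurons specialise one after another. The overlap $\mathcal Q_W(v)$ of the class with readout $v$ is non-decreasing in $|v|$, so stronger neurons come first. The same ordering underlies recent theories of scaling laws [3, 6, 7].

Here we ask whether this ordering actually holds. The quadratic component of the target is a random matrix in which every neuron is a spike. A neuron whose readout differs from that of most others can leave the bulk of the spectrum, even if it is weak. Its direction is then partly confined to a small subspace, where the higher-order components identify it at little cost in information. We compute this effect exactly for a small class of neurons, and show that it can reverse the order whenever a quadratic component is present.

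## 2 Setting and main results

### 2.1 Teacher-student setting

The dataset $\mathcal D$ consists of $n=\lfloor\alpha d^2\rfloor$ independent pairs $(x,y)$ with
$$y=f(x)+\sqrt\Delta\,z,\qquad f(x)=\frac1{\sqrt{\gamma d}}\sum_{i\le k}v_i\,\sigma(w_i\cdot x).\tag{1}$$
Here $x$ and $z$ are standard Gaussian, $\Delta>0$, $k/d\to\gamma$, and the rows $w_i$ of $W$ are i.i.d. $\mathcal N(0,I_d/d)$. The readouts are known and take finitely many non-zero values. The *class* $u$ consists of the $(\gamma_u+o(1))d$ neurons with readout $u$, where $\gamma_u>0$. When we add neurons to a network, called the *host*, we keep the prefactor in (1), which only fixes units.

The activation $\sigma=\sum_\ell\mu_\ell\mathrm{He}_\ell/\ell!$ is Lipschitz and not affine. Subtracting a known constant from the labels, we take $\mu_0=0$. As in [1], put $g(q)=\sum_{\ell\ge3}\mu_\ell^2q^\ell/\ell!$. Then $g\not\equiv0$ and $g'(1)<\infty$.

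Let $\Omega_{ij}$ be the cosine between teacher neuron $i$ and neuron $j$ of a posterior sample. The *overlap* of class $u$ is
$$R_d(u)=\mathbb E\sum_j\frac{v_j}{u}\,g(\Omega_{ij}),\qquad v_i=u.\tag{2}$$
Under the ansatz of [1] it equals $g(\mathcal Q_W(u))$. Definition (2) needs no ansatz and no matching of neurons.

*Notations.* Functions of $x$ are elements of $L^2(\mathcal N(0,I_d))$. For a random element $A$, write $\|A\|_2^2=\mathbb E\|A\|^2$ and $N(A|B)=\|\mathbb E[A|B]\|_2^2$. Let $T_u$ be the contribution of class $u$ to $f$, projected on Hermite degrees at least three, and let $T=\sum_uT_u$. Put $\bar w=w/\|w\|$ and $\Phi(w)=\sum_{\ell\ge3}\mu_\ell\mathrm{He}_\ell(\bar w\cdot x)/\ell!$, so that $\langle\Phi(w),\Phi(w')\rangle=g(\bar w\cdot\bar w')$. The letter $Z$ denotes white Gaussian noise, independent in distinct observations. A term $o_\epsilon(1)$ vanishes as $d\to\infty$ and then $\epsilon\to0$.

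By App. A,
$$\mathbb E\langle T_u,\mathbb E[T|\mathcal D]\rangle=(\gamma_uu^2/\gamma)\,R_d(u)+o(1).\tag{3}$$
The universal phase is $\alpha<\alpha_{\rm sp}:=\sup\{\alpha:N(T|\mathcal D)\to0\}$. All overlaps vanish there.

### 2.2 Main results

The closest rigorous work [4, 5] treats quadratic activation, for which Gaussian neurons never specialise. The cavity analysis of [3] is heuristic and assumes $\mu_2=0$. A dynamical effect of the quadratic component on specialisation is described in [8], for equal readouts. To our knowledge, no reversal of the Bayes-optimal order has been reported.

**Theorem 2.1 (Order of specialisation).**

(a) *Let $\mu_2=0$. For every network and all but countably many $\alpha$, the limit of $R_d(u)$ exists and is a non-decreasing function of $|u|$.*

(b) *Let $\mu_2\ne0$, let $\gamma,\Delta>0$, and take the host with all readouts equal to $1$. For all but countably many sufficiently small $\alpha>0$, there are $0<v'<v$ and $c>0$ with the following property. After adding $\lfloor\epsilon d\rfloor$ neurons with readout $v$ and as many with readout $-v'$,*
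$$R_d(-v')\ge c-o_\epsilon(1),\qquad R_d(v)=o_\epsilon(1).$$

Part (a) was predicted in [1, 3] and is included to complete the dichotomy. Part (b) rests on the following formula.

**Overlap of a dilute class.** For $s\ge0$ put $\theta_u=|\mu_2|u\sqrt{s/\gamma}$ and
$$Y_s=\sum_i\theta_{v_i}w_iw_i^\top+Z_{\rm GOE},\tag{4}$$
where the GOE matrix has off-diagonal variance $1/d$. The limiting spectral law $\rho$ has Stieltjes transform $G(z)=\int(z-x)^{-1}d\rho(x)$, determined by
$$z=\frac1G+G+\sum_u\frac{\gamma_u\theta_u}{1-\theta_uG}.\tag{5}$$
Let $\iota(s)=\frac18+\frac12\iint\ln|x-y|\,d\rho\,d\rho$, and set
$$\mathcal I_{\rm uni}(s)=\iota(s)+\frac{s\,g(1)}{2\gamma}\sum_u\gamma_uu^2,\qquad c_\alpha(s)=\frac{\Delta s-\alpha\ln s}2.\tag{6}$$
Call $\alpha$ *regular* if $\mathcal I_{\rm uni}+c_\alpha$ has a unique minimiser $s(\alpha)$. Minimisers increase with $\alpha$, so all but countably many $\alpha$ are regular. The number $\mu_2^2s(\alpha)$ is the parameter $\hat q_2$ on the universal branch of [1].

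For a further readout $v$, put $\lambda=sv^2/\gamma$ and $\phi(x)=|1-\theta_vG(x+i0)|^2$, and define on $[0,1]$
$$\Psi(q)=\frac\lambda2\big[g(q)+(1-q)g'(q)\big]-\frac12\int\ln\Big(1+\frac{\lambda g'(q)}{\phi}\Big)d\rho.\tag{7}$$

**Theorem 2.2 (Dilute class).** *Let $\mu_2\neq0$. Fix a host, a regular $\alpha<\alpha_{\rm sp}$, and $v\ne0$ different from the host's readouts. Let $q_-\le q_+$ be the extreme maximisers of $\Psi$ at $s=s(\alpha)$. After adding $\lfloor\epsilon d\rfloor$ neurons with readout $v$,*
$$g(q_-)-o_\epsilon(1)\le R_d(v)\le g(q_+)+o_\epsilon(1).$$
*Every maximiser satisfies*
$$1-q=\int\frac{d\rho}{\phi+\lambda g'(q)}\tag{8}$$
*and*
$$q\ \ge\ \omega:=\Big(1-\frac{\gamma}{s\mu_2^2v^2}-\sum_u\frac{\gamma_uu^2}{(u-v)^2}\Big)_+ .\tag{9}$$

The theorem applies to a non-empty range of $\alpha$ for every host.

**Proposition 2.3.** *For every network,*
$$\alpha_{\rm sp}\ge\Delta\min_us_u,\qquad s_u=\frac{32}{9\pi^2}\,\frac{\gamma\gamma_u}{(1+\gamma_u)u^2g(1)}.$$

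## 3 Consequences and examples

The number $\omega$ is the eigenvector weight of a spectral outlier [10]. Its first negative term is the usual signal-to-noise penalty. The second penalises proximity to the other readouts. Once $\omega>0$, a sufficiently dilute class specialises, however small the non-quadratic part of $\sigma$ is.

The function $\phi$ is known from rank-one estimation in rotationally invariant noise [11]. For the semicircle law, (8) reduces to $q/(1-q)=\theta_v^2q+\lambda g'(q)$, the equation of the spiked matrix-tensor model [12].

In Theorem 2.1(b) the overlap of the stronger class vanishes only as $\epsilon\to0$. Under explicit conditions we get a reversal in which it vanishes at fixed $\epsilon$.

**Corollary 3.1.** *Let $\mu_2\ne0$, take the host with all readouts $1$, and let $v\notin\{0,1\}$. Suppose*
$$\frac\gamma{(1-v)^2}+\frac{\gamma\,(\Delta+g(1)+\mu_2^2/2)}{\alpha\mu_2^2v^2}<1,\qquad \alpha<\frac{32}{9\pi^2}\frac{\gamma^2\Delta}{(1+\gamma)g(1)}.\tag{10}$$
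*For every small enough fixed $\epsilon>0$, adding $\lfloor\epsilon d\rfloor$ neurons with readout $v$ gives $R_d(1)\to0$ and $\liminf_dR_d(v)>0$.*

*Proof.* Revealing the added neurons reduces the data to those of the host. Proposition 2.3 therefore gives $N(T_1|\mathcal D)\to0$, so $R_d(1)\to0$. By (3), $R_d(v)$ is then asymptotically proportional to $N(T|\mathcal D)$, which increases with $\alpha$. Decreasing $\alpha$ slightly, we may assume it regular.

By I-MMSE, $2\iota'$ is at most the prior variance $\mu_2^2/2$ of the quadratic component. Stationarity in (6) gives $s(\alpha)\ge\alpha/(\Delta+g(1)+\mu_2^2/2)$. Hence $\omega>0$, and Theorem 2.2 applies. ∎

**ReLU.** Here $\mu_2^2=1/(2\pi)$ and $g(1)=1/4-3/(4\pi)$. With $\gamma=1/2$, $\Delta=1$ and $v=-0.9$, conditions (10) hold for $4.92\le\alpha\le5.32$.

**Arbitrarily weak neurons.** For $\sigma(x)=\cos(\eta x)$ we have $\mu_{2j}^2=\eta^{4j}e^{-\eta^2}$, so $g(1)/\mu_2^2\to0$ as $\eta\to0$. Every $v\neq0$ with $(1-v)^2>\gamma$ then satisfies (10) for small $\eta$ and suitable $\alpha$. If $\gamma<1$, this includes arbitrarily small readouts of either sign.

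In both examples the conclusion holds for the weights themselves. An added neuron has $\liminf_d\mathbb E\max_j|\Omega_{ij}|>0$, because $\sum_j\Omega_{ij}^2=O(1)$. A host neuron has $\mathbb E\sum_j\Omega_{ij}^4\to0$, by $\mu_4\ne0$, the degree-four part of $N(T_1|\mathcal D)\to0$, and Cauchy–Schwarz.

The equation for $\mathcal Q_W(v)$ in [1] involves that class's own readout only through $v^2$. The readout laws simulated there are homogeneous or symmetric, so they cannot display a dependence on the sign.

## 4 Accessing the overlaps: decoupling and spectral entropy combined

We first replace the samples by a matrix observation and a tensor observation. We then show that the tensor observation can be decoded one neuron at a time. Finally we show that, in a dilute class, the correlations between neurons created by the matrix carry negligible information.

### 4.1 From samples to white noise

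Let $\mathcal Y_s=\sqrt s\,d\,f+Z$, and define
$$\mathcal I_d(s,t)=d^{-2}I\big(W;\sqrt s\,d\,(f-T)+\sqrt t\,d\,T+Z\big).$$
By App. A,
$$d^2\mathcal I_d(s,t)=I\Big(W;\,Y_s,\ \sqrt{td/\gamma}\sum_iv_i\Phi(w_i)+Z\Big)+o(d^2).\tag{11}$$
The same holds if each $T_u$ in the second summand is multiplied by a constant. By App. E, $\mathcal I_d(s,0)\to\iota(s)$. The function
$$\mathcal F_d(s,t)=\tfrac t2\|T\|_2^2-\mathcal I_d(s,t)+\mathcal I_d(s,0)$$
is non-negative and convex in $t$, vanishes at $t=0$, and satisfies
$$2\,\partial_t\mathcal F_d(s,s)=N(T|\mathcal Y_s).\tag{12}$$

Consider a subsequence along which $\mathcal I_d(s,s)$ converges to a concave function $\mathcal I(s)$. Let $S(\alpha)$ be the set of minimisers of $\mathcal I+c_\alpha$. At a minimiser $\mathcal I$ is differentiable, and
$$\alpha=s\,(\Delta+2\mathcal I'(s)).\tag{13}$$
Thus $S(\alpha)\subset(0,\alpha/\Delta]$, these sets increase strictly with $\alpha$, and all but countably many are singletons.

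**Proposition 4.1.** *If $S(\alpha)=\{s\}$, then along the subsequence, for every class $u$,*
$$\mathbb E\big\langle T_u,\ \mathbb E[f|\mathcal D]-\mathbb E[f|\mathcal Y_s]\big\rangle\to0.$$
*In particular $N(T|\mathcal D)-N(T|\mathcal Y_s)\to0$.*

The proof is in App. C.

### 4.2 One neuron at a time

Given a pair $(\rho,\phi)$, regard $\lambda$ as a free parameter in (7) and put
$$F(\lambda)=\max_q\Psi(q),\qquad \mathsf i(\lambda)=\tfrac\lambda2g(1)-F(\lambda),\qquad K=\tfrac12\int\ln\phi\,d\rho.$$
The next lemma uses a finitely supported pair $(\rho_b,\phi_b)_b$ of positive numbers. Decoupling results for a fixed number of tensor spikes appear in [15].

**Lemma 4.2.** *Let $W$ have $O(d)$ rows. Let $B$ be an observation of $W$ that determines finitely many orthogonal projections $P_b$ summing to $I_d$. Suppose that, in probability,*
$$d^{-1}\operatorname{Tr}P_b\to\rho_b,\qquad\max_{i,j}\big|w_i^\top P_bw_j-\delta_{ij}\rho_b/\phi_b\big|\to0.\tag{14}$$
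*Let $\mathcal T=\sqrt{\lambda d}\sum_jc_j\Phi(w_j)+Z$, where $c_1=1$ and $|c_j|\le1$. Then*
$$I(w_1;B,\mathcal T)\ge d\,[K+\mathsf i(\lambda)-o(1)],\tag{15}$$
$$I\big(w_1;\sqrt{\lambda d}\,\Phi(w_1)+Z\mid B\big)\le d\,[\mathsf i(\lambda)+o(1)].\tag{16}$$

*Proof.* Let $Q=\mathcal N(0,d^{-1}\sum_bP_b/\phi_b)$. For a unit vector $e$, put
$$\Xi(e)=\int Q(dw)\exp\Big(\sqrt{\lambda d}\,\langle Z,\Phi(w)\rangle+\lambda d\,g(e\cdot\bar w)-\tfrac{\lambda d}2g(1)\Big).$$
App. B shows that
$$d^{-1}\mathbb E_Z\ln\Xi(e)\to F(\lambda)\quad\text{whenever }\|P_be\|^2\to\rho_b/\phi_b\text{ for all }b.\tag{17}$$
Mutual information is at most the mean divergence to any reference output law. The output law induced by $Q$ bounds the left side of (16) by $\frac{\lambda d}2g(1)-\mathbb E\ln\Xi(\bar w_1)$. This proves (16).

For (15), use the variational bound [16] $I(w_1;B,\mathcal T)\ge\mathbb E\ln(d\tilde Q/dP)(w_1)$, where $P$ is the prior and
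$$\tilde Q(dw)=\mathcal Z^{-1}Q(dw)\exp\Big(\sqrt{\lambda d}\,\langle\mathcal T,\Phi(w)\rangle-\tfrac{\lambda d}2g(1)\Big).$$
By (14), $\mathbb E\ln(dQ/dP)(w_1)=dK+o(d)$. Also $\mathbb E\sum_{j\ne1}|g(\bar w_1\cdot\bar w_j)|\to0$. It therefore suffices to prove $\mathbb E\ln\mathcal Z\le dF(\lambda)+o(d)$.

Fix $\tau>0$ and $w$. Put $x_j=\bar w\cdot\bar w_j$ and $J=\{j:|x_j|>\tau\}$. With high probability, for all $w$ at once, $\sum_jx_j^2\le C$. Hence $|J|\le C/\tau^2$ and $\sum_{j\notin J}|g(x_j)|\le C\tau$.

For a unit vector $a$, let $e_a=W^\top a/\|W^\top a\|$. If $J\neq\emptyset$, take $a=x_J/\|x_J\|$. Near-orthogonality of the rows gives $x_j=ra_j+o(1)$ on $J$, where $r=\bar w\cdot e_a\in[0,1]$. Moreover $\sum_j|g(ra_j)|\le g(r)$. It follows, also when $J$ is empty, that
$$\sum_jc_jg(x_j)\le\max_{a\in\mathcal A}g(\bar w\cdot e_a)+C\tau+o(1),$$
where $\mathcal A$ is a $\tau$-net of the $C/\tau^2$-sparse unit vectors. Therefore
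$$\mathcal Z\le e^{(C\tau+o(1))d}\sum_{a\in\mathcal A}\Xi(e_a).$$
The net has polynomial size, and by (14) the limit (17) holds uniformly over it. Each $\ln\Xi(e_a)$ is $O(\sqrt d)$-Lipschitz in $Z$, so taking the maximum costs $O(\sqrt{d\ln d})$ in expectation. The exceptional event contributes $o(d)$, since $\mathbb E_Z\ln\mathcal Z\le Cd\|\bar W\|_{\rm op}^2$, where $\bar W$ has rows $\bar w_j$. Let $\tau\to0$. ∎

*Proof of Theorem 2.1(a).* Now $Y_s$ is pure noise. We use one block, with $\phi=1$. Multiply each $T_u$ by a constant $a_u$ near $1$, and let $\mathcal T$ be the tensor observation in (11).

Independence of the rows gives $I(W;\mathcal T)\le\sum_iI(w_i;\mathcal T\mid(w_j)_{j\ne i})$, to which (16) applies. Conversely, order the classes by decreasing $|a_uu|$. Then $I(W;\mathcal T)\ge\sum_iI(w_i;\mathcal T\mid\text{earlier classes})$, to which (15) applies. The normalised information thus converges to
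$$\sum_u\gamma_u\,\mathsf i(sa_u^2u^2/\gamma).$$

Suppose $S(\alpha)=\{s\}$. At $a=1$ this sum of concave functions is differentiable in $s$, hence so is each term. The finite-$d$ informations are uniformly semiconcave in $a$ (App. A), so their gradients at $a=1$ converge. By (A1), Proposition 4.1 and (3), this gives $R_d(u)\to2F'(su^2/\gamma)$. Since $F$ is convex, the claim follows. ∎

### 4.3 Tackling the correlations: matching two entropies

For the pair $(\rho,\phi)$ of Theorem 2.2, App. E gives
$$\int\phi^{-1}d\rho=1-\omega.\tag{18}$$
Differentiating (7),
$$\Psi'(q)=\frac\lambda2g''(q)\Big[1-q-\int\frac{d\rho}{\phi+\lambda g'(q)}\Big].$$
This is positive on $(0,\omega)$ and negative near $1$, which proves (8) and (9). By the envelope theorem and (8), the one-sided derivatives of $F$ are $g(q_\pm)/2$.

**Proposition 4.3.** *Take a fixed network, possibly enlarged by a class of $\lfloor\epsilon d\rfloor$ neurons, as host. Suppose the host satisfies $N(T|\mathcal Y_{s'})=\epsilon\,o_\epsilon(1)$ for some $s'>s$. After adding $m=\lfloor\epsilon d\rfloor$ neurons with a new readout $v$,*
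$$g(q_-)-o_\epsilon(1)\le\frac{\gamma}{\epsilon v^2}N(T|\mathcal Y_s)\le g(q_+)+o_\epsilon(1),\tag{19}$$
*where $q_\pm$ are computed from the fixed network at $s$.*

*Proof.* Let $W_v=(w_1,\dots,w_m)$ be the new neurons, $\theta=\theta_v$, and $Y$ the matrix (4) of the full network. Let $\rho_r,G_r$ refer to the host with $rd$ new neurons.

*Step 1: information about one neuron.* By the Sherman–Morrison formula,
$$w_1^\top(z-Y)^{-1}w_1\to\frac{G_\epsilon}{1-\theta G_\epsilon}.$$
By (E1), $\phi_\epsilon=|1-\theta G_\epsilon|^2$ is bounded away from zero. So the limiting spectral measure of $w_1$ is $\nu=\rho_\epsilon/\phi_\epsilon$.

Partition the line into finitely many intervals of positive mass $\rho_b$. Let $P_b$ be the spectral projections of $Y$, and let $\rho_b/\phi_b$ be the $\nu$-masses. For bounded Lipschitz $h$, Gaussian concentration on $\{\|W\|_{\rm op}\le C\}$ shows that $w_1^\top h(Y)w_1$ has fixed deviations with probability $e^{-cd}$. Each $(w_i\pm w_j)/\sqrt2$, for $i\neq j\le m$, has the same joint law with $Y$ as $w_1$. Since $\nu$ has no atoms, (14) holds for $W_v$ with $B=Y$.

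Refine the partition, and then let $\epsilon\to0$ using the continuity in App. E. We obtain (15) and (16) for $\mathcal T=\sqrt{\lambda d}\sum_{i\le m}\Phi(w_i)+Z$, with the pair $(\rho,\phi)$ of the fixed network and errors $o_\epsilon(1)$. In particular,
$$I(w_1;Y)\ge d\,(K-o_\epsilon(1)).\tag{20}$$

*Step 2: information about the whole class.* Let $U_r(z)=\int\ln|z-x|\,d\rho_r(x)$. Differentiating (5) gives $\partial_rG_r=\partial_z\ln(1-\theta G_r)$. Hence $\partial_rU_r=\ln|1-\theta G_r|$ in the upper half-plane.

By the chain rule, $I(W_v;Y)$ is the information in $Y$ minus that in the host's matrix. Use (E2) and the concavity of $\iint\ln|x-y|$ on probability measures, and pass to the real axis by Fatou's lemma:
$$\lim_d\frac{I(W_v;Y)}{d^2}\le\int(U_\epsilon-U_0)\,d\rho_0\le\int_0^\epsilon\!dr\int\ln|1-\theta G_r|\,d\rho_0.$$
As $G_r\to G$ uniformly when $\epsilon\to0$,
$$I(W_v;Y)\le md\,(K+o_\epsilon(1)).\tag{21}$$

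*Step 3: decoupling.* The same constant $K$ appears in (20) and (21). We deduce that
$$I(W_v;\mathcal T\mid Y)=md\,(\mathsf i(\lambda)+o_\epsilon(1)).\tag{22}$$
The lower bound follows from $I(W_v;Y,\mathcal T)\ge mI(w_1;Y,\mathcal T)$, (15) and (21).

For the upper bound, put $t_j=I(w_j;w_1,\dots,w_{j-1}\mid Y)$. This sequence is non-decreasing by exchangeability, and
$$\sum_{j\le m}t_j=I(W_v;Y)-mI(w_1;Y)=md\,o_\epsilon(1).$$
For fixed $\eta>0$ and $m'=\lfloor(1-\eta)m\rfloor$, it follows that $t_{m'}=d\,o_\epsilon(1)$. Deleting the last $m-m'$ neurons from $\mathcal T$ changes the information by at most $C\sqrt\eta\,md$, by (A2). The resulting observation $\mathcal T'$ satisfies
$$\begin{aligned}I(W_v;\mathcal T'\mid Y)&\le\sum_{i\le m'}I\big(w_i;\mathcal T',(w_j)_{j\le m',j\ne i}\mid Y\big)\\&\le m'\Big[t_{m'}+I\big(w_1;\sqrt{\lambda d}\,\Phi(w_1)+Z\mid Y\big)\Big].\end{aligned}$$
Apply (16) and let $\eta\to0$. This proves (22).

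*Step 4: restoring the host's tensor.* Write $T=T_H+T_v$ and interpolate through $aT_H+T_v$, with $0\le a\le1$ and $t\le s'$. Revealing $W_v$ shows that the posterior mean of $T_H$ has squared norm $\epsilon\,o_\epsilon(1)$ along the whole path. Also $\|T_v\|_2^2=O(\epsilon)$. By (A1), the host's tensor therefore adds $\frac t2\|T_H\|_2^2+\epsilon\,o_\epsilon(1)$ to $\mathcal I_d(s,t)$. With (11) and (22),
$$\epsilon^{-1}\mathcal F_d(s,t)=F(tv^2/\gamma)+o_\epsilon(1),\qquad t\le s'.$$
Convexity in $t$ and (12) give (19). ∎

### 4.4 Returning to the network

*Proof of Theorem 2.2.* First consider the host alone, and fix a regular $\alpha'\in(\alpha,\alpha_{\rm sp})$. Along any convergent subsequence, choose $\alpha''\in(\alpha',\alpha_{\rm sp})$ with $S(\alpha'')=\{s''\}$. Proposition 4.1 gives $N(T|\mathcal Y_{s''})\to0$. By (12), $\mathcal I=\mathcal I_{\rm uni}$ on $[0,s'']$, while $\mathcal I\le\mathcal I_{\rm uni}$ everywhere. Thus $S(\alpha)=\{s(\alpha)\}$ and $S(\alpha')=\{s(\alpha')\}$. In particular $N(T|\mathcal Y_{s'})\to0$ along the full sequence, where $s'=s(\alpha')>s=s(\alpha)$.

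Adding the new neurons changes $\mathcal I_d$ by $O(\sqrt\epsilon)$, locally uniformly, by (A2). By compactness, the sets $S(\beta)$ of the enlarged network tend to $\{s\}$ as $(\epsilon,\beta)\to(0,\alpha)$, uniformly over subsequences. Apply Proposition 4.1 at values $\beta$ just below and just above $\alpha$. By monotonicity in the data, for fixed $\eta>0$ and small $\epsilon$,
$$N(T|\mathcal Y_{s-\eta})-o(1)\le N(T|\mathcal D)\le N(T|\mathcal Y_{s+\eta})+o(1).$$
Apply Proposition 4.3 and let $\eta\to0$. Since $\Psi$ is jointly continuous, (19) holds with $\mathcal D$ in place of $\mathcal Y_s$.

Finally, $N(T_H|\mathcal D)\to0$, by revealing $W_v$. So (3) gives $N(T|\mathcal D)=\epsilon v^2R_d(v)/\gamma+o(1)$. ∎

### 4.5 The sign of the readout

Take the host with all readouts $1$, and put $b=\theta_1$. It tends to zero with $\alpha$, because $s\le\alpha/\Delta$. Index the added class by $\theta=bv$ and write $\phi_\theta,\Psi_\theta$. The parameter $\lambda=\theta^2/\mu_2^2$ is even in $\theta$. By (9), for small $b$ there are $1<\beta_-<\beta_+<2$ such that $\omega=0$ exactly for $-\beta_-\le\theta\le\beta_+$.

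**Lemma 4.4.** *Fix $\theta_0>0$. For all small $b>0$, all $\theta\in[\theta_0,\beta_-]$ and all $q\in(0,1]$, we have $\Psi_{-\theta}(q)>\Psi_\theta(q)$.*

*Proof.* We must show $\int L(\phi_\theta)d\rho>\int L(\phi_{-\theta})d\rho$ for $L(y)=\ln(1+h/y)$ and $h>0$. The variables $\phi_{\pm\theta}$ have the same mean, because $\int\operatorname{Re}G\,d\rho=0$. Their reciprocals also have the same mean, by (18). We next compare their quantiles.

Put $\kappa=\gamma b^3$, $\tilde G=\sqrt{1+\gamma b^2}\,G$ and $\vartheta=\theta/\sqrt{1+\gamma b^2}$. After an affine change of $x$, equation (5) reads
$$x=1/\tilde G+\tilde G+\kappa\tilde G^2+O(b^4).$$
Where the density is positive, write $\tilde G=r(a-i\sqrt{1-a^2})$. By (E1), $r$ is close to $1$. Take the imaginary part and divide by $\sqrt{1-a^2}$. The implicit function theorem gives $r$ and $x$ as analytic functions of $(a,b)$ near $[-1,1]\times\{0\}$. Up to $O(b^4)$,
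$$r=1-\kappa a,\qquad x=2a+\kappa(2a^2-1),\qquad d\rho=\tfrac2\pi\sqrt{1-a^2}\,(1+\kappa a)\,da.$$

Let $c\mapsto a$ be the increasing transport from $\frac2\pi\sqrt{1-c^2}\,dc$ to this law. It is jointly analytic up to the endpoints, where the tail masses are $(1\mp a)^{3/2}$ times positive analytic functions. It equals $c+\kappa(1-c^2)/3+O(b^4)$.

Changing the sign of $\theta$ has the same effect on the law of $\phi_\theta$ as changing the sign of $b$. Hence $\phi_{\pm\theta}$ has the law of $p_\pm(c)$, where
$$p_\pm(c)=1+\vartheta^2-2\vartheta c\pm2\kappa\vartheta\Big(\frac{4c^2-1}3-\vartheta c\Big)+O(b^4)$$
in $C^2[-1,1]$, uniformly in $\theta\in[\theta_0,2]$.

For small $b$, both $p_\pm$ are strictly decreasing and $p_+-p_-$ is strictly convex. By the two moment identities, this difference is orthogonal to $1$ and to the strictly monotone function $1/(p_+p_-)$. It therefore changes sign exactly twice, with pattern $+,-,+$. Let $y_1,y_2$ be the common values of $p_\pm$ at the crossings.

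With $z=y^{-2}$, the derivative $L'(y)=-hz/(1+h\sqrt z)$ is strictly convex in $z$. Choose $A,B$ so that $\tilde L(y)=L(y)+Ay+B/y$ has zero derivative at $y_1$ and $y_2$. Then $\tilde L'$ is negative between these points and positive outside. Hence $\tilde L(p_+)>\tilde L(p_-)$ almost everywhere. On integrating, the terms in $A$ and $B$ cancel. ∎

*Proof of Theorem 2.1(b).* Take a small regular $\alpha$. By Proposition 2.3, $\alpha<\alpha_{\rm sp}$.

For $0<\theta<\beta_+$, equality in (E1) excludes $G=1/\theta$ on the support of $\rho$. So $\phi_{\min}=\min_{\operatorname{supp}\rho}\phi_\theta$ is positive, locally uniformly in $(\theta,b)$. By (8) and (18), a maximiser satisfies $q\le\lambda g'(q)/\phi_{\min}$. Since $g'(q)\le g'(1)q^2$,
$$q=0\quad\text{or}\quad q\ge\frac{\phi_{\min}}{\lambda g'(1)}.\tag{23}$$
Let $\theta_*\le\beta_+$ be the infimum of those $\theta>0$ for which $\Psi_\theta$ has a non-zero maximiser. Since $|G|\le1$, (23) gives $\theta_*\ge\theta_0$ for some $\theta_0>0$ independent of $b$.

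We claim that, for some $\theta'\in(0,\theta_*)$, every maximiser of $\Psi_{-\theta'}$ is positive.

- If $\theta_*>\beta_-$, take $\theta'\in(\beta_-,\theta_*)$ and use (9).
- If $\theta_*\le\beta_-$, then (23) and compactness give a non-zero maximiser $q$ of $\Psi_{\theta_*}$. By Lemma 4.4, $\Psi_{-\theta_*}(q)>0$, whereas $\Psi(0)=0$ always. The strict inequality persists at some $\theta'<\theta_*$.

Choose $\theta\in(\theta',\theta_*)$ with $\theta\ne b$, and put $v=\theta/b$ and $v'=\theta'/b$. The only maximiser for $v$ is $0$. By (23), this remains true at some $s'>s$ close to $s$.

Proposition 4.3 then shows that the host together with class $v$ satisfies $N(T|\mathcal Y_{s'})=\epsilon\,o_\epsilon(1)$. It can therefore serve as host for class $-v'$. The argument of Sec. 4.4 shows that, with both classes present, $N(T|\mathcal D)/\epsilon$ lies asymptotically between two positive constants.

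Revealing class $-v'$ gives $N(T_1+T_v|\mathcal D)=\epsilon\,o_\epsilon(1)$. Revealing both classes gives $N(T_1|\mathcal D)\to0$. The two assertions now follow from (3) and Cauchy–Schwarz. ∎

## 5 Conclusion and perspectives

With Gaussian weights, amplitude always orders the overlaps precisely when the activation has no quadratic component. Otherwise the position of a readout among the others also matters. A theory that is exact for heterogeneous readouts must distinguish the contributions of different classes to the quadratic component, as in the refinement proposed in App. E.2 of [1]. The matrix models arising there are not known to be solvable, but Theorem 2.2 gives the exact overlap at first order in the size of one class.

We have not treated specialised hosts, non-Gaussian weights or efficient algorithms. It also remains open whether the stronger class in Theorem 2.1(b) has exactly zero overlap at small fixed $\epsilon$.

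## Appendix A. Gaussian channels and the Hermite expansion

We use the following standard facts [17], valid with arbitrary side information. If $A_a=A+aA'$ is a function of $W$ and hats denote posterior means, then
$$\frac d{da}I(W;A_a+Z)=\mathbb E\langle A',A_a\rangle-\mathbb E\langle\hat A',\hat A_a\rangle.\tag{A1}$$
Consequently,
$$|I(W;A+Z)-I(W;A'+Z)|\le\|A-A'\|_2\max(\|A\|_2,\|A'\|_2).\tag{A2}$$
If several signals are observed with signal-to-noise matrix $M\succeq0$, the information is concave in $M$, and its gradient is half the MMSE matrix. Independent observations add their matrices. Taking $M=aa^\top$ shows that the information is semiconcave in the amplitudes $a$.

For unit vectors $e_i$ with Gram matrix $\Gamma$, and centred functions $h_i$,
$$\Big\|\sum_ih_i(e_i\cdot x)\Big\|^2\le\|\Gamma\|_{\rm op}\sum_i\|h_i\|^2.\tag{A3}$$
This follows by Hermite expansion from Schur's bound $\|\Gamma^{\circ\ell}\|_{\rm op}\le\|\Gamma\|_{\rm op}$.

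In every $L^p$ we have $\|W\|_{\rm op}=O(1)$ and $\max_{i,j}|w_i\cdot w_j-\delta_{ij}|\to0$. By (A3), up to $o(1)$ in $\|\cdot\|_2$ after summation, each $\sigma(w_i\cdot x)$ in (1) may be replaced by
$$\mu_1w_i\cdot x+\tfrac{\mu_2}2\big[(w_i\cdot x)^2-\|w_i\|^2\big]+\Phi(w_i).$$
The constant terms are negligible, because the independent variables $\mathbb E_x\sigma(w_i\cdot x)$ have mean and variance $O(1/d)$. This proves (3).

Since $\sum_{i\ne j}|w_i\cdot w_j|^3=o(d)$, we also get $\langle T_u,T_{u'}\rangle\to\delta_{uu'}g(1)\gamma_uu^2/\gamma$, and $\|f\|^2$ converges in probability to a constant. Degrees zero and one span $d+1$ dimensions and carry $O(d\ln d)$ information. The degree-two channel is equivalent to (4). Thus (A2) gives (11).

## Appendix B. Interpolation and the one-neuron problem

The two lemmas below are forms of the adaptive interpolation and Hamilton–Jacobi methods [14].

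**Lemma B.1.** *Observe $\sqrt{Ds}\,A+Z$ together with other data, where $\mathbb E\|A\|^4\le C$ and $D\to\infty$. Suppose the log-partition function $\Lambda_s$ has variance $o(D^2)$ at each $s$. Then the inner product of two posterior samples of $A$ concentrates at its mean, in $L^1$ averaged over bounded intervals of $s$.*

*Proof.* Couple the observations by Brownian motion. Let $m_s,V_s$ be the posterior mean and covariance. The identity $\frac d{ds}\mathbb E\|m_s\|^2=D\,\mathbb E\|V_s\|_{\rm HS}^2$ shows that the inner product is close to $\|m_s\|^2$ on average.

Next, $d\Lambda_s=\frac D2\|m_s\|^2ds+\sqrt D\langle m_s,d\tilde B_s\rangle$, with $\tilde B$ the innovation process. So $\delta^{-1}\int_s^{s+\delta}\|m_r\|^2dr$ concentrates for fixed $\delta$. Its $L^1$ distance from $\|m_s\|^2$ is at most $C(\mathbb E\|m_{s+\delta}\|^2-\mathbb E\|m_s\|^2)^{1/2}$, whose integral in $s$ is $O(\sqrt\delta)$. ∎

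**Lemma B.2.** *Let $J_d(a,s)\to J(a,s)$ be uniformly Lipschitz on $[0,\infty)^2$ and concave in $s$, with $\partial_sJ_d$ continuous and valued in $[0,p_0]$. Let $H\in C^1[0,p_0]$ be concave and non-decreasing. If $\partial_aJ_d-H(\partial_sJ_d)\to0$ in $L^1_{\rm loc}$, then*
$$J(a,0)=\min_{p\in[0,p_0]}\big\{J(0,aH'(p))+a[H(p)-pH'(p)]\big\}.$$

*Proof.* Follow paths $(a-\tau,s(\tau))$ with $\dot s=H'(p(\tau))$ and $s(0)\in[0,\delta]$. Write $P=\partial_sJ_d$ along the path. Then $J_d(a,s(0))-J_d(0,s(a))$ equals $\int_0^a[H(P)-P\dot s]\,d\tau$, plus the integrated error.

For constant $p$, the integrand is at most $H(p)-pH'(p)$. This gives the upper bound. For the feedback choice $p=P$, it equals $H^*(\dot s)$, where $H^*(c)=\max_p[H(p)-pc]$ is convex. The mean speed is $H'(\bar p)$ for some $\bar p$, so Jensen's inequality gives the lower bound.

In both cases the velocity is non-decreasing in $s$, so the flow does not contract distances. The error averaged over $s(0)$ therefore vanishes as $d\to\infty$. Let $\delta\to0$. ∎

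*Proof of (17).* The function $d^{-1}\mathbb E_Z\ln\Xi(e)$ is uniformly Lipschitz in $e$ and invariant under rotations within blocks. We may thus take $e=\bar w$ with $w\sim Q$. Its mean is then $\frac\lambda2g(1)-J_d(\lambda,0)$, where
$$J_d(\lambda,h)=d^{-1}I\big(w;\sqrt{\lambda d}\,\Phi(w)+Z,\ \sqrt{hd}\,\bar w+Z'\big).$$
The Gaussian Poincaré inequality bounds the variance of the log-partition function by $O(d)$. By Lemma B.1 and I-MMSE, Lemma B.2 applies along every convergent subsequence, with $H(p)=\frac12[g(1)-g(1-2p)]$ and $p_0=\frac12$. By (A2), $J(0,h)=\frac12\sum_b\rho_b\ln(1+h/\phi_b)$. Substituting $q=1-2p$ gives (17). ∎

## Appendix C. Proof of Proposition 4.1

Let $B_M$ be a white-noise observation of the pair $d\,(f,T_u)$ with signal-to-noise matrix $M$. Put $J_d(\alpha,M)=d^{-2}I(W;\mathcal D,B_M)$, interpolated linearly in $n$. Pass to a further subsequence along which $J_d\to J$. Let $E=\operatorname{diag}(1,0)$. As in [18], we compute the information brought by one more sample.

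*Concentration.* All moments of $f(x)$ are bounded, as one sees by conditioning on $x$. The vector of noiseless observations has norm $O(d)$ and is $O(d)$-Lipschitz in $W$, both bounds holding in every $L^p$. The Poincaré inequality bounds the contribution of $W$ to the variance of the log-partition function by $O(d^3)$, and that of the white noise by $O(d^2)$. By Jensen's inequality, deleting one sample changes that function by $O(1)$ in $L^2$. By Efron–Stein, the samples contribute $O(n)$. So Lemma B.1 applies to $A=f$ along $M+sE$.

*Gaussianity.* A linear combination of finitely many posterior samples of $f$ is a network whose weight matrix has bounded operator norm with high probability. If $\sigma''$ is bounded, its gradient in $x$ is $O(1)$ and its Hessian has operator norm $O(d^{-1/2})$. The second-order Poincaré inequality [19, Thm 2.2] bounds its total variation distance from a Gaussian by $2\sqrt5$ times the product of the $L^4$ norms of these two quantities, divided by the variance. So the combination is asymptotically Gaussian, trivially so if the variance vanishes. For Lipschitz $\sigma$, mollify and use (A3).

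*The increment.* It follows that, for most $s$, the posterior law of $f(x)$ at a fresh input is asymptotically Gaussian, with deterministic variance $e_d=2\partial_sJ_d$, the MMSE of $f$. Information in a scalar Gaussian channel is weakly continuous under a second-moment bound [20] and grows at most logarithmically in that moment. Hence one more sample brings information $\frac12\ln(1+e_d/\Delta)+o(1)$, on average over $(\alpha,s)$. Lemma B.2 with $H(p)=\frac12\ln(1+2p/\Delta)$ gives
$$J(\alpha,M)=\min_{r>0}\{J(0,M+rE)+c_\alpha(r)\}+\tfrac\alpha2\big(\ln\tfrac\alpha\Delta-1\big).$$

*Matching the estimators.* For almost every $M\succ0$, the concave function $J(\alpha,\cdot)$ is differentiable at $M$. Let $s_M$ be a minimiser above. Up to a constant, the concave function $J(0,\cdot+s_ME)$ touches $J(\alpha,\cdot)$ from above at $M$. It is therefore differentiable there, with the same gradient. So $(\mathcal D,B_M)$ and $(\mathcal Y_{s_M},B_M)$ have the same limiting MMSE matrix for $(f,T_u)$, and its first entry is $\alpha/s_M-\Delta$. As $M\to0$ we have $s_M\to s$, so that entry tends to $e=\alpha/s-\Delta$.

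*Removing $B_M$.* For nested observations, the squared distance between posterior means is the difference of the MMSEs. For $r<s$ and small $M$, the observation $\mathcal Y_r$ is a degradation of both $\mathcal Y_s$ and $(\mathcal Y_{s_M},B_M)$. By (13), all three limiting MMSEs tend to $e$ as $M\to0$ and $r\uparrow s$. This removes $B_M$ on the white-noise side.

For the samples, fix $\alpha'<\alpha$. Since $I(B_M;\mathcal D)\le C\|M\|d^2$, there is $n'\in[\alpha'd^2,n)$ with
$$I(B_M;y_{n'+1}\mid x_{n'+1},\mathcal D_{n'})\le C\|M\|/(\alpha-\alpha').$$
By Pinsker's inequality and the fourth-moment bound, $B_M$ lowers the MMSE at $n'$ samples by at most $C(\|M\|/(\alpha-\alpha'))^{1/2}$. Up to this error, the MMSE given $\mathcal D$ is at most that given $\alpha'd^2$ samples and $B_M$. Let $d\to\infty$, then $M\to0$, then $\alpha'\uparrow\alpha$. The limit superior of the MMSE given $\mathcal D$ is at most $e$. This removes $B_M$ on the sample side. The off-diagonal entry of the MMSE matrix gives the proposition. ∎

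## Appendix D. Proof of Proposition 2.3

By Proposition 4.1, the bound $S(\alpha)\subset(0,\alpha/\Delta]$ and monotonicity, it suffices to prove $N(T_u|\mathcal Y_s)\to0$ for $s<s_u$. Reveal all other classes, so that $W$ has $m\sim\gamma_ud$ rows. Let $\lambda=tu^2/\gamma$ with $t<s_u$.

By (11), (12) and convexity, it suffices to show that, given $W^\top W$, the law of $\sqrt{\lambda d}\sum_i\Phi(w_i)+Z$ has mean divergence $o(d^2)$ from that of $Z$. We use a truncated second moment.

Put $\Gamma=WW^\top$. Restrict to the event that $\|\Gamma\|_{\rm op}\le C$ and that all entries of $\Gamma-I$ and $\Gamma^2-(1+\gamma_u)I$ are $o(1)$. It can be chosen with superpolynomially small complement. Given $W^\top W$, a second replica is $OW$, with $O$ Haar distributed on $O(m)$. The second moment of the likelihood ratio is the mean of $\exp(\lambda d\sum_{ij}g(\Omega_{ij}))$ with both replicas restricted. Here $\Omega_{ij}=(1+o(1))(O\Gamma)_{ij}$.

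Let $A$ retain the entries of $O\Gamma$ exceeding $\tau$ in modulus, rounded to multiples of $1/d$. Each row has at most $C/\tau^2$ such entries, so $A$ takes $e^{O(d\ln d)}$ values. Since $|g(x)|\le g(1)|x|^3$,
$$\sum_{ij}g(\Omega_{ij})\le g(1)\big[2\langle A\Gamma,O\rangle-\|A\|_F^2\big]+(C\tau+o(1))d.$$
Sparsity also gives $\|A\Gamma\|_F^2=(1+\gamma_u+o(1))\|A\|_F^2$.

A standard Gaussian $m\times m$ matrix has conditional mean $c_m\sqrt m\,O$ given its polar factor $O$, where $c_m\to c=8/(3\pi)$. Jensen's inequality gives
$$\mathbb Ee^{\langle X,O\rangle}\le\exp\big(\|X\|_F^2/(2c_m^2m)\big).$$
The condition $t<s_u$ reads $2\lambda g(1)(1+\gamma_u)<c^2\gamma_u$. Under it, each $A$ contributes at most $e^{(C\tau+o(1))d^2}$. Summing and letting $\tau\to0$ bounds the truncated second moment by $e^{o(d^2)}$. Convexity of divergence removes the truncation. ∎

## Appendix E. Random matrix facts

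**Regularity.** By [21], $G(z)$ is the unique solution of (5) in the lower half-plane when $\operatorname{Im}z>0$, and it extends continuously to the real line. The density of $\rho$ is $\frac13$-Hölder with a universal constant. By compactness, the density and its Hilbert transform depend continuously, in the uniform norm, on $(\gamma_u,\theta_u)$, including at $\gamma_u=0$. The imaginary part of (5) gives
$$|G|^2\Big(1+\sum_u\frac{\gamma_u\theta_u^2}{|1-\theta_uG|^2}\Big)\le1,\tag{E1}$$
with equality on the support of $\rho$.

**Proof of (18).** Write (5) as $z=X(\zeta)$ with $\zeta=1/G$. The function $1/(\zeta(z)-\theta_v)$ is the Stieltjes transform of a probability measure whose absolutely continuous part is $\rho/\phi$. Its singular part is carried by $\{\zeta=\theta_v\}$, hence by the single point $X(\theta_v)$. An atom there has mass $X'(\theta_v)$. Conversely, if $X'(\theta_v)>0$, uniqueness identifies $\zeta$ with the local inverse of $X$, so the atom exists. Finally, $X'(\theta_v)_+=\omega$.

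In particular $\int\phi^{-1}d\rho\le1$, so $\ln\phi$ is uniformly integrable. Thus $K$ and $\Psi$ are jointly continuous in all parameters.

**Information in the matrix.** We use
$$d^{-2}I(W;Y_s)\to\iota(s).\tag{E2}$$
This is [13, Thm 3]; see also [4, Thm 4.3]. It holds for a rotationally invariant signal $S$ whose spectral law converges almost surely to a compactly supported limit, with bounded second moment, provided that $Y-2\operatorname{Re}G(Y)$ is an asymptotically optimal estimator of $S$ from $Y=S+Z_{\rm GOE}$.

The proviso holds for (4). The map $Y\mapsto\mathbb E[S|Y]$ is the gradient of a convex, conjugation-invariant function. So $\mathbb E[S|Y]$ shares the eigenvectors of $Y$, with eigenvalues in the same order. By asymptotic freeness and conditioning on $Y$, for each polynomial $P$,
$$d^{-1}\operatorname{Tr}\big(\mathbb E[S|Y]P(Y)\big)\to\int(x-2\operatorname{Re}G(x))P(x)\,d\rho(x)$$
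in probability. The eigenvalue profiles are monotone and have bounded fourth moments. By Helly's theorem, their weak convergence is therefore convergence in $L^2$, as required.
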